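\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\newcommand{\tower}{\textsc{Tower}}

\title{The Price of Full Laziness in Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy gradient descent barely moves once the accumulated losses single out a minimizer, but it cannot follow a changing comparator. Partially lazy methods restore tracking by capping the accumulation. We show that fully lazy rates can be attained on all intervals at once, and we determine what they cost in dynamic regret. Our learner's regret with switching cost on each interval is bounded by a dimension-free measure of how fragile that interval's minimizer is. The bound is $\Oh(\log^2T)$ whenever the minimizer has a linearly growing margin. It needs neither stochastic losses nor curvature of individual losses. Run on gradients over a Euclidean ball, the same learner also has near-optimal dynamic regret on every interval. In general the two goals conflict: lazy rates on every interval force dynamic regret $\widetilde\Omega(T^{2/3}P_T^{1/3})$, which our learner matches. If lazy rates are required only in total over each partition of time, the optimal dynamic regret is $\Theta(\sqrt{T(P_T+\log T)})$.
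\end{abstract}

\section{INTRODUCTION}

We consider \emph{Smoothed Online Convex Optimization} (SOCO). In round $t=1,\dots,T$, a learner commits to a point $x_t$ of a compact convex set $\X\subset\mathbb R^d$. It then observes a convex loss $f_t$, and pays $f_t(x_t)$ together with the Euclidean distance to its next point. The diameter of $\X$ is positive and at most $D$, and each $f_t$ has a subgradient of norm at most $G$ at every point. Throughout,
\[
L\doteq G+1,\qquad \ell\doteq\lceil\log_2T\rceil,\qquad T\ge64,
\]
and $f_{s:t}$ denotes $f_s+\dots+f_t$. The regret with switching cost on an interval $I=[s,e]$, against comparators $u_t\in\X$, is
\[
\R_I\doteq\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)+\|x_{t+1}-x_t\|\big).
\]
The path length is $P_I\doteq\sum_{t=s}^{e-1}\|u_{t+1}-u_t\|$. We write $\R^\star_I$ when the comparator is the best fixed point for $I$, and $\R_T,P_T$ when $I=[1,T]$. The minimax value of $\R_T$ is $\Theta(\sqrt{T(1+P_T)})$ \citep{zhang18,zhang21}.

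\paragraph{What laziness buys.}
Let $g_t\in\partial f_t(x_t)$ and let $\Pi$ be the projection onto $\X$. Lazy gradient descent (\textsc{LazyGD}) plays $x_{t+1}=\Pi(-g_{1:t}/\sigma)$. \citet{mi26} isolate two reasons for its small movement. It is \emph{stale}: it stays at a vertex while the accumulated gradient remains in the normal cone there. It is also \emph{stable}: on a ball, its steps shrink as $\|g_{1:t}\|$ grows. When either margin grows linearly, regret and movement are at most logarithmic in $T$.

\paragraph{Limits of partial laziness.}
\textsc{LazyGD} has linear dynamic regret \citep{jc22}. The \textsc{$k$-lazyGD} method of \citet{mi26} therefore discards the accumulated gradients every $k$ rounds. They prove that it keeps the minimax rate up to $k=\Theta(\sqrt{T/P_T})$ and no further. That threshold concerns one family of algorithms, and the resulting regret rate is the same as for greedy gradient descent. The underlying question remains: \emph{can any learner have the rates of a fully lazy method on every stretch of time where they are available, and what does this cost in tracking?}

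\paragraph{The lazy rate.}
We first express those rates without reference to an algorithm. For $s\le t$, let $n=t-s+1$ and fix a minimizer $z_{s,t}$ of $f_{s:t}$, called the \emph{leader}. Its \emph{fragility} $\omega_{s,t}$ is the least $\gamma>0$ such that
\begin{equation}\label{eq:omega}
f_{s:t}(u)-f_{s:t}(z_{s,t})\ \ge\ \frac{L^2\ell n}{\gamma}\,\|u-z_{s,t}\|^2-\gamma\qquad\text{for all }u\in\X .
\end{equation}
The inequality then holds for every larger $\gamma$. It implies that, after a linear perturbation of noise size $L\sqrt{\ell n}$, the leader is still optimal to within $\Oh(\omega_{s,t})$. The \emph{lazy rate} of $I=[s,e]$ adds up the fragility over time scales:
\begin{equation}\label{eq:W}
W_I\doteq LD\ell+\sum_{j=0}^{\lfloor\log_2|I|\rfloor}\bar\omega_j,\qquad
\bar\omega_j\doteq\max\{\omega_{s,t}:t\in I,\ 2^j\le t-s+1<2^{j+1}\}.
\end{equation}
We always have $\omega_{s,t}\le LD\sqrt{\ell n}$, and hence
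\begin{equation}\label{eq:worst}
W_I\le LD\ell+5LD\sqrt{\ell|I|}.
\end{equation}
Say that $I$ has \emph{margin} $\alpha$ if $f_{s:t}(u)-f_{s:t}(z_{s,t})\ge\alpha n\|u-z_{s,t}\|^2$ for all $t\in I$ and $u\in\X$. Then $\omega_{s,t}\le L^2\ell/\alpha$, so
\begin{equation}\label{eq:margin}
W_I\le LD\ell+L^2\ell(\ell+1)/\alpha .
\end{equation}
This covers both lazy effects for linear losses $f_t=\dtp{g_t}{\cdot}$.
\begin{itemize}
\item \emph{Stability.} On the unit ball, $\dtp{g}{u-z}\ge\frac12\|g\|\,\|u-z\|^2$ for $z=-g/\|g\|$. Thus $\|g_{s:t}\|\ge\mu n$ for all $t\in I$ gives margin $\mu/2$.
\item \emph{Staleness.} If, for all $t\in I$, the normal cone at $z_{s,t}$ contains the ball of radius $\mu n$ around $-g_{s:t}$, then $I$ has margin $\mu/D$.
\end{itemize}
It also covers any convex losses whose sums $f_{s:t}$ are $2\alpha n$-strongly convex.

\paragraph{The obstacle.}
Subintervals do not inherit a margin. An interval may consist of a strong signal followed by an equally long stretch of pure noise. A learner must then ignore the noise almost completely, while being ready for a new signal to start in any round. Running one lazy expert per starting time is not enough, since a generic meta-learner pays $\sqrt{|I|}$ to choose between tied experts. A biased meta-learner avoids that cost against one favored expert \citep{evendar08,sani14}, but here every starting time needs to be favored.

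\paragraph{Contributions.}
Our main result is a deterministic learner, \tower, with
\[
\R^\star_I\le400\,W_I\qquad\text{on every interval of every sequence}
\]
(Thm.~\ref{thm:main}). This is $\Oh(\log^2T)$ on each interval with constant margin. For linear losses of unit norm, the interval bounds known in SOCO are of order at least $\sqrt{|I|}$. To our knowledge, the result is new even without switching costs. The proof uses laziness to remove the cost of aggregation: a lazy learner that is tied with the leader must be close to it, and mixtures of lazy learners are again lazy.

We then determine the effect on dynamic regret.
\begin{enumerate}
\item On the Euclidean ball, with $W_I$ computed from the gradients, the cost is at most a logarithm. \tower{} itself has $\R_I=\Oh(\sqrt{|I|(1+P_I)}\log T)$ on every interval (Thm.~\ref{thm:ball}).
\item In general the cost is polynomial. Lazy rates on every interval force $\R_T=\widetilde\Omega(T^{2/3}P_T^{1/3})$, already for linear losses on a triangle (Thm.~\ref{thm:lbpoly}). \tower{} attains this rate.
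\item If lazy rates are required only in total over each partition of time, the optimal dynamic regret for $P_T\ge1$ is $\Theta(\sqrt{T(P_T+\log T)})$ (Thms.~\ref{thm:lblog} and~\ref{thm:partition}). In particular, every exactly minimax learner has regret $\Omega(\sqrt T)$ on some sequence where \textsc{LazyGD} has none.
\end{enumerate}

\section{A TOWER OF LAZY LEARNERS}\label{sec:alg}

We index a learner by $y_t\doteq x_{t+1}$, the point it chooses after seeing $f_t$. Its cost in round $t$ satisfies
\begin{equation}\label{eq:cost}
f_t(x_t)+\|x_{t+1}-x_t\|\ \le\ c_t(y)\doteq f_t(y_t)+L\|y_t-y_{t-1}\| .
\end{equation}
We put $c_I(y)\doteq\sum_{t\in I}c_t(y)$. An \emph{account} for $y$ is a sequence of numbers $\Phi_t$, each determined by $f_1,\dots,f_t$, such that
\begin{equation}\label{eq:acc}
\Phi_t-\Phi_{t-1}\ge c_t(y).
\end{equation}
The pair $(y,\Phi)$ is \emph{lazy from $s$} if, in addition,
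\begin{equation}\label{eq:lazy}
\Phi_t-\Phi_r\ge f_{r+1:t}(y_t)\qquad\text{whenever }s-1\le r<t .
\end{equation}
In words, the account has been charged on every suffix at least what the current point would have lost there. This is the property of dual averaging that we need. Indeed, if $y_t$ minimizes $f_{1:t}$ plus a fixed regularizer, the minimum values satisfy \eqref{eq:lazy}.

\subsection{One Expert per Starting Time}

Fix $s$, and abbreviate $F_t=f_{s:t}$, $z_t=z_{s,t}$, $m_t=F_t(z_t)$ and $n_t=t-s+1$. \emph{Epoch} $j$ consists of the rounds with $2^j\le n_t<2^{j+1}$. Each epoch is divided into \emph{runs}, and each run has a guess $\gamma$ of the fragility. The first run of an epoch has $\gamma=LD$. During a run, let $\sigma=L^22^j/\gamma$ and
\[
K_t(u)\doteq\frac{F_t(u)+m_t}{2}+\frac\sigma2\|u-z_t\|^2,\qquad
H_t\doteq\begin{cases}K_t&\text{in the run's first round,}\\ \max\{H_{t-1}+f_t,\ K_t\}&\text{afterwards.}\end{cases}
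\]
If $\min_\X H_t>m_t+\gamma$, we discard this $H_t$, double $\gamma$, and make $t$ the first round of a new run. The new run passes this test in round $t$, because $\min_\X K_t=m_t$. Expert $s$ outputs the minimizer $a_t$ of $H_t$ over $\X$. Its initial point $a_{s-1}\in\X$ is arbitrary.

\begin{lemma}\label{lem:expert}
Expert $s$ has an account $\Psi$, with $\Psi_{s-1}=0$, that is lazy from $s$ and satisfies $\Psi_t\le m_t+10W_{[s,e]}$ for all $s\le t\le e$.
\end{lemma}

\begin{proof}
Let $h_t=H_t(a_t)$, and set $F_{s-1}=0$ and $h_{s-1}=m_{s-1}=0$. The test and the inequality $H_t\ge(F_t+m_t)/2$ give, for the current guess $\gamma$,
\begin{equation}\label{eq:tight}
m_t\le h_t\le m_t+\gamma,\qquad F_t(a_t)\le2h_t-m_t\le h_t+\gamma .
\end{equation}
Define $\Psi_t=h_t+\rho_t$, with $\rho_{s-1}=0$. In the first round of a run, $\rho$ increases by $\gamma+\gamma^-$, where $\gamma^-$ is the guess of the previous run (zero if there is none). In any other round it increases by $L^2/(2\sigma)=\gamma2^{-j-1}$.

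\emph{Account.} In the first round of a run, $a_t=z_t$ and $h_t=m_t\ge m_{t-1}+f_t(a_t)$. Also $h_{t-1}\le m_{t-1}+\gamma^-$. Hence $\Psi_t-\Psi_{t-1}\ge f_t(a_t)+\gamma\ge c_t(a)$, as $\gamma\ge LD$. In any other round, $H_{t-1}$ is $\sigma$-strongly convex, so
\[
h_t\ge H_{t-1}(a_t)+f_t(a_t)\ge h_{t-1}+\frac\sigma2\|a_t-a_{t-1}\|^2+f_t(a_t)\ge h_{t-1}+c_t(a)-\frac{L^2}{2\sigma}.
\]

\emph{Laziness.} If $r<t$ lie in one run, then $H_t\ge H_r+f_{r+1:t}$, so $h_t-h_r\ge f_{r+1:t}(a_t)$. Otherwise, let $\gamma'$ be the guess at time $r$ (zero if $r=s-1$). By \eqref{eq:tight},
\[
f_{r+1:t}(a_t)\le F_t(a_t)-m_r\le h_t-h_r+\gamma+\gamma'\le\Psi_t-\Psi_r .
\]

\emph{Size.} Consider rounds up to $e$. In a run of epoch $j$ with $\gamma\ge\bar\omega_j$, \eqref{eq:omega} gives $K_t\le F_t+\gamma/2$. By induction $H_t\le F_t+\gamma/2$, so this run never fails the test. The guesses of epoch $j$ therefore sum to at most $2LD+4\bar\omega_j$. There are at most $2\ell$ epochs, so all guesses sum to at most $4W_{[s,e]}$.

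A run contributes at most $\frac52\gamma$ to $\Psi_t-m_t$. It contributes $\gamma$ when it starts and at most $\gamma/2$ during its other rounds. It contributes at most $\gamma$ more, either when the next run starts or through $h_t-m_t$. The bound follows.
\end{proof}

\subsection{Merging Two Learners}

A \emph{merge at time $s$} takes a baseline $b$ with account $\Phi$, an expert $a$ with account $\Psi$, and a rate $0<\eta\le1/(4LD)$. We require $a_{s-1}=b_{s-1}$ and $\Psi_{s-1}=0$. The expert receives a handicap $B_{s-1}=3\ell/\eta$. For $t\ge s-1$, put $\delta_t=\|a_t-b_t\|$ and
\begin{equation}\label{eq:merge}
\widetilde\Psi_t=\Phi_{s-1}+\Psi_t+B_t,\qquad
q_t=\frac{e^{-\eta\widetilde\Psi_t}}{e^{-\eta\Phi_t}+e^{-\eta\widetilde\Psi_t}},\qquad
B_{t+1}=B_t+4\eta L^2(1-q_t)\delta_t^2 .
\end{equation}
The output is
\[
y_t=(1-q_t)b_t+q_ta_t,\qquad
\Phi'_t=-\frac1\eta\ln\big(e^{-\eta\Phi_t}+e^{-\eta\widetilde\Psi_t}\big)+\varepsilon,\qquad
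\varepsilon\doteq\frac1\eta\ln(1+e^{-3\ell}).
\]
These formulas give $(y_{s-1},\Phi'_{s-1})=(b_{s-1},\Phi_{s-1})$. At earlier times, too, the output is the baseline.

\begin{lemma}\label{lem:merge}
$\Phi'$ is an account for $y$, and $\Phi'_t\le\min\{\Phi_t,\widetilde\Psi_t\}+\varepsilon$ for $t\ge s-1$. If both inputs are lazy from $s$, so is the output.
\end{lemma}

\begin{proof}
The upper bound is immediate. Let $\KL$ be the binary relative entropy. Substituting the definition of $q$ gives, for $s-1\le r<t$,
\begin{equation}\label{eq:kl}
\Phi'_t-\Phi'_r=(1-q_t)(\Phi_t-\Phi_r)+q_t(\Psi_t-\Psi_r)+q_t(B_t-B_r)+\eta^{-1}\KL(q_t\|q_r).
\end{equation}
The last two terms are nonnegative. By convexity of $f_{r+1:t}$, property \eqref{eq:lazy} passes from the inputs to the output.

For \eqref{eq:acc}, we use that for $q,q'\in(0,1)$ and $0\le\beta\le1/4$,
\begin{equation}\label{eq:ineq}
\beta|q'-q|\le4\beta^2q'(1-q)+\KL(q'\|q).
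\end{equation}
To see this, let $\kappa=\pm\beta+4\beta^2(1-q)$, so that $|\kappa|\le2\beta\le1/2$. Let $Z$ be Bernoulli with mean $q$. The Gibbs variational inequality, and $e^x\le1+x+x^2$ for $|x|\le1$, give
\[
\kappa q'+\KL(q'\|q)\ge\kappa q-\ln\E e^{-\kappa(Z-q)}\ge\kappa q-\kappa^2q(1-q)\ge\pm\beta q .
\]
The two choices of sign yield \eqref{eq:ineq}. Finally,
\[
y_t-y_{t-1}=(1-q_t)(b_t-b_{t-1})+q_t(a_t-a_{t-1})+(q_t-q_{t-1})(a_{t-1}-b_{t-1}),
\]
so
\[
c_t(y)\le(1-q_t)c_t(b)+q_tc_t(a)+L\delta_{t-1}|q_t-q_{t-1}|.
\]
By \eqref{eq:ineq} with $\beta=\eta L\delta_{t-1}$, the last term is at most $q_t(B_t-B_{t-1})+\eta^{-1}\KL(q_t\|q_{t-1})$. Now apply \eqref{eq:kl} with $r=t-1$.
\end{proof}

\subsection{The Algorithm}

\tower{} is the following composition.
\begin{enumerate}
\item Begin with the constant learner $y_t=x_1$ and the account $\Phi_t=f_{1:t}(x_1)$.
\item For $s=1,\dots,T$, and within each $s$ for $i=0,\dots,\ell$, merge the current learner, as baseline, with expert $s$ at time $s$ and rate $\eta_i=2^{-i}/(4LD)$.
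\item Play $x_{t+1}=y_t$ for the final learner $y$.
\end{enumerate}
This is an online algorithm, since only merges with $s\le t$ affect $y_t$. Round $t$ requires $\Oh(t)$ convex minimizations and $\Oh(t\ell)$ convex combinations.

The constant learner is lazy from $1$, and laziness from $s$ implies laziness from any later time. By Lemmas~\ref{lem:expert} and~\ref{lem:merge}, \emph{the baseline of every merge at time $s$ is lazy from $s$}.

Every merge in this paper has $\eta\ge\eta_\ell$, and hence $\varepsilon\le4LD\,2^{-3\ell}$. Including those of Sec.~\ref{sec:ensemble}, there are at most $3\cdot2^{2\ell}$ merges. Thus
\begin{equation}\label{eq:eps}
\sum_{\text{merges}}\varepsilon\le LD .
\end{equation}

\section{LOWER BOUNDS FOR FULLY LAZY GUARANTEES}

The bounds in this section apply to all algorithms and use only hitting costs. It suffices to treat deterministic learners. By convexity, replacing a randomized learner by its mean action does not increase its expected cost on any fixed sequence.

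\subsection{A Margin Is Needed}

The lazy rate rewards staleness only when it survives noise. Some such restriction is necessary. Take $\X=[-1,1]$ and $f_t(x)=g_tx$ with $g_t=\pm1$. Call $[s,e]$ \emph{stale} if the sums $g_{s:t}$, $s\le t\le e$, all have the same strict sign. On such an interval, \textsc{LazyGD} started at $s$ with $\sigma=1$ moves once and has constant regret.

\begin{proposition}\label{prop:margin}
Every learner has regret $\Omega(\sqrt T/\log T)$ on some stale interval of some sequence.
\end{proposition}

\begin{proof}
Draw the signs uniformly, and let $S_t=g_{1:t}$ and $\tau_0=T$. While $\tau_i>0$, let $\tau_{i+1}$ be the last time at which $S$ attains its minimum ($i$ even) or maximum ($i$ odd) over $[0,\tau_i]$. The nonempty intervals $(\tau_{i+1},\tau_i]$ are stale and partition $[1,T]$.

In all but at most two of them, the walk crosses from one end of its current range to the other. When the range has width $w$, a walk at one end reaches the other end before widening the range with probability $1/(w+1)$. So the expected number of crossings at width $w$ is at most $1/w$, and the expected number of intervals is at most $3+\ln T$. The learner's expected loss is zero, so the expected sum of its regrets on these intervals is at least $\E|S_T|\ge\sqrt{T/2}$.
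\end{proof}

\subsection{The Logarithmic Price}

Both remaining bounds use a standard loss--regret tradeoff \citep[cf.][]{evendar08,kp11}.

\begin{lemma}\label{lem:trade}
Let $g_1,\dots,g_n$ be martingale differences taking finitely many values, and let $\theta_t$ be a function of $g_1,\dots,g_{t-1}$. Suppose that $\sum_tg_t\theta_t\le B$ and $\sum_tg_t(\theta_t-1)\le Q$ on every realization. Then $B\ge\E(-g_{1:n}-Q)_+$.
\end{lemma}

\begin{proof}
The variable $Y=B-\sum_tg_t\theta_t$ is nonnegative and has mean $B$. In particular $B\ge0$, so $Y\ge-g_{1:n}-Q$ as well.
\end{proof}

\begin{theorem}\label{thm:lblog}
Let $\X=[0,1]$, let $f_t(x)=g_tx$ with $g_t=\pm1$, and let $T$ exceed an absolute constant. Suppose a learner has $\R_T\le Q$ whenever $P_T\le1$, where $0\le Q\le T/20$. Then there is a sequence with $g_{1:t}\ge t/3$ for all $t$ on which
\[
\R^\star_{[1,T]}=\Omega\big(\sqrt T\,e^{-32Q^2/T}\big).
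\]
\end{theorem}

\begin{proof}
Let $n=2\lfloor T/6\rfloor\in[T/4,T/3]$. Use $g_t=1$ in the first $T-n$ rounds and uniform signs afterwards. Every realization has $g_{1:t}\ge t/3$, and its best fixed point is $0$. Let $B$ be the learner's largest static regret over these realizations.

The learner's losses in the first part are nonnegative. Compare it with the point $0$, and with the comparator that moves from $0$ to $1$ after the first part. This shows that the last $n$ rounds satisfy Lemma~\ref{lem:trade}.

For even $n$ and integers $0\le h\le n/8$, a sum of $n$ uniform signs is at most $-2h$ with probability at least $\frac1{15}e^{-16h^2/n}$ \citep[Prop.~7.3.2]{mv08}. Take $h=\lceil(Q+\sqrt n)/2\rceil\le Q/2+\sqrt n\le n/8$. Then $B\ge\frac1{15}\sqrt n\,e^{-32-8Q^2/n}$.
\end{proof}

\noindent\textbf{Remarks.}
On these sequences $W_{[1,T]}=\Oh(\ell^2)$, and \textsc{LazyGD} has zero regret and never moves. Any learner with $\R_T=\Oh(\sqrt{T(1+P_T)})$ pays $\Omega(\sqrt T)$ on one of them. This includes the \textsc{$k$-lazyGD} ensemble. Conversely, regret at most $T^{0.49}$ on all of them forces $Q=\Omega(\sqrt{T\log T})$.

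\subsection{The Polynomial Price}

The preceding adversary springs its trap once, and its comparator moves a unit distance. The next one resets the trap repeatedly with very little comparator movement.

\begin{theorem}\label{thm:lbpoly}
Let $K\ge1$ and $0<P\le T$. Put
\[
A=\big\lceil1600K\ell^2(T/P)^{1/3}\big\rceil,\qquad\Delta=1600K\ell^2/A,
\]
and assume $4A^2\le T$. Let $\X\subset\mathbb R^2$ contain the triangle with vertices $(0,0)$ and $(1,\pm\Delta)$, and lie in the disc of radius $\sqrt2$ about the origin. Take $G=2$ and $D=3$. If a learner guarantees $\R^\star_I\le KW_I$ on all intervals, then for some losses and some comparator with $P_T\le P$,
\[
\R_T\ \ge\ \frac{T}{16A}\ =\ \Omega\Big(\frac{T^{2/3}P^{1/3}}{K\ell^2}\Big).
\]
If $\X$ is the triangle itself, only linear losses are needed.
\end{theorem}

\begin{proof}
Write $u=(\theta,w)$ and $n=2A^2$. We use $\lfloor T/(2n)\rfloor\ge T/(8A^2)$ periods of length $2n$, followed by zero losses. In round $m$ of a period, the loss is
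\[
\begin{cases}
|w-\theta v_m|,\quad v_m=\Delta(-1)^{\lfloor\log_2m\rfloor},&m\le n,\\
g_m\theta,&m>n.
\end{cases}
\]
Here the $g_m$ are signs until their sum first reaches $\pm A$, and zero afterwards. On the triangle, $|w|\le\Delta\theta$, so all these losses are linear.

\emph{The comparator.} It plays $(1,v_m)$ in the first half of each period and stays put in the second half. Its loss in the first half is zero. Since $\Delta\le(P/T)^{1/3}\le1$ and $A^2\ge\ell(T/P)^{2/3}$, its path length is at most
\[
\frac{T}{4A^2}\cdot2\Delta(\ell+1)\le\frac{T\ell\Delta}{A^2}\le P .
\]

\emph{The lazy rate of a period.} Let $F_m$ be the sum of the period's first $m$ losses. Suppose $2\le m\le n$ and $2^j\le m<2^{j+1}$. The current sign of $v$ has occurred at least $m-2^j+2^{j-2}\ge m/4$ times, and the other sign at least $2^{j-1}\ge m/4$ times. Hence
\[
F_m(u)\ge\frac m4\big(|w-\theta\Delta|+|w+\theta\Delta|\big)\ge\frac{m\Delta}{2}\|u\|_\infty .
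\]
For $m>n$, the inequality $A\Delta\ge2$ gives $F_m(u)\ge(n\Delta/2-A)\|u\|_\infty\ge m\Delta\|u\|_\infty/8$.

On $\X$ we have $\|u\|^2\le2\|u\|_\infty$. So for all $m\ge2$ the leader is the origin, and $F_m(u)\ge m\Delta\|u\|^2/16$. As $L=3$, the fragility is at most $144\ell/\Delta$. For $m=1$ it is at most $9\sqrt\ell$. Every period $I$ therefore has $W_I\le200\ell^2/\Delta$, that is, $KW_I\le A/8$, whatever the signs.

\emph{The regret of a period.} Fix all earlier periods. Let $\theta_m$ be the first coordinate of the learner's action. The origin has zero loss, and the learner's losses in the first half are nonnegative. Thus $\sum_{m>n}g_m\theta_m\le A/8$ for every choice of signs.

For uniform signs, the expected time to reach $\pm A$ is $A^2=n/2$. By Markov's inequality and symmetry, the sum ends at $-A$ with probability at least $1/4$. Let $Q$ be the largest value of $\sum_{m>n}g_m(\theta_m-1)$. Lemma~\ref{lem:trade} gives $A/8\ge(A-Q)/4$, so $Q\ge A/2$. Choose signs attaining $Q$ and continue with the next period. The total regret is at least $\frac{T}{8A^2}\cdot\frac A2$.
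\end{proof}

\section{ANALYSIS OF \tower}

\subsection{Lazy Rates on Every Interval}

\begin{theorem}\label{thm:main}
For every sequence of convex losses and every interval $I=[s,e]$, \tower{} satisfies
\[
c_I(y)\le\min_{u\in\X}f_{s:e}(u)+400\,W_I .
\]
In particular, $\R^\star_I\le400\,W_I$.
\end{theorem}

\begin{proof}
Write $W=W_I$ and $\omega_t=\omega_{s,t}$, and keep the notation $F_t,z_t,m_t,n_t$ of expert $s$. By \eqref{eq:worst}, $1\le W/(LD\ell)\le1+5\sqrt T\le2^\ell$. Hence one of the rates $\eta=\eta_i$ satisfies
\begin{equation}\label{eq:eta}
\frac{\ell}{8W}<\eta\le\frac{\ell}{4W}.
\end{equation}
Consider the merge at time $s$ with this rate, with baseline $(b,\Phi)$ and expert $(a,\Psi)$.

\emph{Step 1: it suffices to bound the handicap.}
This merge and all later ones leave the account at time $s-1$ unchanged. Each later merge raises the account at time $e$ by at most its own $\varepsilon$. Summing \eqref{eq:acc} for the final learner, and using Lemmas~\ref{lem:expert} and~\ref{lem:merge} with \eqref{eq:eps}, we get
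\begin{equation}\label{eq:step1}
c_I(y)\le\widetilde\Psi_e-\Phi_{s-1}+LD\le m_e+11W+B_e .
\end{equation}

\emph{Step 2: a baseline far from the expert is behind it.}
For $t\in I$, let $\Lambda_t=\Phi_t-\widetilde\Psi_t$. Both inputs are lazy from $s$, so \eqref{eq:lazy} with $r=s-1$ gives
\begin{align*}
F_t(a_t)&\le\Psi_t\le m_t+10W,\\
F_t(b_t)&\le\Phi_t-\Phi_{s-1}=\Lambda_t+\Psi_t+B_t\le m_t+10W+\Lambda_t+B_t .
\end{align*}
Apply \eqref{eq:omega} to both points, and use $\omega_t\le W$:
\[
\delta_t^2\le2\|a_t-z_t\|^2+2\|b_t-z_t\|^2\le\frac{2\omega_t}{L^2\ell n_t}\,(\Lambda_t+B_t+22W).
\]
The baseline's weight is $1-q_t=1/(1+e^{\eta\Lambda_t})$, so $(1-q_t)\Lambda_t\le1/\eta$. With $U_t\doteq B_t+1/\eta+22W$, we obtain
\begin{equation}\label{eq:key}
(1-q_t)\,\delta_t^2\le\frac{2\omega_t}{L^2\ell n_t}\,U_t .
\end{equation}

\emph{Step 3: the handicap stays of order $W$.}
By \eqref{eq:merge} and \eqref{eq:key},
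\[
U_{t+1}\le U_t\Big(1+\frac{8\eta\,\omega_t}{\ell n_t}\Big).
\]
Epoch $j$ has at most $2^j$ rounds, each with $n_t\ge2^j$. Hence $\sum_{t\in I}\omega_t/n_t\le\sum_j\bar\omega_j\le W$. Since $\delta_{s-1}=0$, we have $B_s=3\ell/\eta$, and \eqref{eq:eta} gives $U_s\le4\ell/\eta+22W\le54W$. Therefore
\[
U_e\le54W\exp(8\eta W/\ell)\le54\exp(2)\,W\le400W .
\]
So $B_e\le378W$, and \eqref{eq:step1} proves the first claim. The second follows from \eqref{eq:cost}.
\end{proof}

\noindent\textbf{Remarks.}
If the horizon splits into $S$ intervals of constant margin, the regret with switching cost against their best points is $\Oh(S\log^2T)$. The learner knows neither the intervals nor their margins.

For an arbitrary comparator, cut time into blocks of length $n$ and freeze the comparator on each block. Freezing costs at most $GnP_T$ in total. Take $n=\min\{T,\lceil(T/P_T)^{2/3}\rceil\}$. Then Thm.~\ref{thm:main} and \eqref{eq:worst} give $\R_T=\widetilde\Oh(\sqrt T+T^{2/3}P_T^{1/3})$ for fixed $G$ and $D$. Thus Thm.~\ref{thm:lbpoly} is tight up to logarithms.

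\subsection{Dynamic Regret on the Ball}

On the ball, $\sqrt{|I|}$ regret on every interval still permits dynamic regret of order $T^{3/5}P_T^{2/5}$ \citep{wang26}. Lazy rates rule this out, so here laziness itself provides the tracking.

\begin{theorem}\label{thm:ball}
Let $\X$ be the Euclidean unit ball. Run \tower{} on the losses $\dtp{g_t}{\cdot}$, where $g_t\in\partial f_t(x_t)$ and $\|g_t\|\le G$, and compute $W_I$ from these linear losses. Then, on every interval and against every comparator,
\[
\R^\star_I\le400\,W_I\qquad\text{and}\qquad\R_I=\Oh\big(L\ell\sqrt{|I|(1+P_I)}\big).
\]
\end{theorem}

\begin{proof}
By convexity we may assume the losses are linear, and the first claim is then Thm.~\ref{thm:main}. An interval splits into at most $1+4P_I$ intervals of path length at most $1/4$. By Cauchy--Schwarz, it suffices to prove $\R_I=\Oh(L\ell\sqrt n)$ when $|I|=n$ and $P_I\le1/4$.

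Let $v$ be the first comparator point of $I$, and write $g_J=\sum_{t\in J}g_t$. By \eqref{eq:worst}, we can fix $M=\Theta(L\ell\sqrt n)$ with $M\ge L$ and $400W_J\le M/128$ for all intervals $J\subseteq I$.

\emph{Pieces and windows.}
Cut $I$ greedily into \emph{pieces}, ending a piece as soon as its gradient sum has norm at least $M$. Only the last piece can be incomplete, and all prefix sums of a piece have norm at most $2M$. A complete piece $J$ is \emph{aligned} if $\dtp{-g_J}{v}\ge\|g_J\|/2$.

Group the pieces, eight at a time, into \emph{windows} $(\tau_k,\tau_{k+1}]$, $k=1,\dots,m$. The last window may have fewer pieces. A window is \emph{good} if it is not the last and all its pieces are aligned. Otherwise it is \emph{bad}.

Let $J$ be an interval inside two consecutive windows, with last comparator point $\bar u$. Its prefix sums have norm at most $64M$. Summation by parts gives $\sum_{t\in J}\dtp{g_t}{u_t}\ge\dtp{g_J}{\bar u}-64MP_J$. By Thm.~\ref{thm:main},
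\begin{equation}\label{eq:cell}
\R_J\le400W_J+64MP_J-\big(\|g_J\|+\dtp{g_J}{\bar u}\big).
\end{equation}
The bracket is nonnegative. If $J$ is a complete piece that is not aligned, the bracket is at least $M/4$, because $\|\bar u-v\|\le1/4$.

\emph{Starting points with a margin.}
Call $k$ \emph{straight} if windows $k$ and $k+1$ are both good. For straight $k$, put $N_k=\tau_{k+2}-\tau_k$, and let $r_k$ minimize
\[
Y_t\doteq\dtp{-g_{\tau_k+1:t}}{v}-M(t-\tau_k)/N_k\qquad\text{over }\tau_k\le t\le\tau_{k+2}.
\]
We have $Y_{\tau_k}=0$, while $Y_t\ge8\cdot\frac M2-2M-M>0$ for $t\ge\tau_{k+1}$. Hence $r_k<\tau_{k+1}$. Minimality gives
\begin{equation}\label{eq:rise}
\|g_{r_k+1:t}\|\ge M(t-r_k)/N_k\qquad\text{for }r_k<t\le\tau_{k+2}.
\end{equation}
For all other $k\le m+1$, put $r_k=\tau_k$. The \emph{cells} $(r_k,r_{k+1}]$ partition $I$, and cell $k$ lies within windows $k$ and $k+1$.

\emph{Summing up.}
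We apply \eqref{eq:cell} to each straight cell $J$ as a whole. By \eqref{eq:rise}, it has margin $M/(2N_k)$. Since $N_k\ge M/L$, \eqref{eq:margin} gives $W_J=\Oh(L^2\ell^2N_k/M)$. These terms sum to $\Oh(L^2\ell^2n/M)$.

We cut every other cell at the piece boundaries, into at most $16$ fragments, and apply \eqref{eq:cell} to each fragment. A bad window $k$ can make only cells $k-1$ and $k$ non-straight. It is therefore responsible for terms $400W_J$ totalling at most $32\cdot M/128=M/4$. Unless it is the last window, it contains a complete piece that is not aligned. That piece is a fragment of cell $k$, since $r_k=\tau_k$, and its bracket cancels this $M/4$. Altogether,
\[
\R_I\le\Oh(L^2\ell^2n/M)+64MP_I+M/4=\Oh(L\ell\sqrt n).\qedhere
\]
\end{proof}

\section{OPTIMAL TRACKING ON GENERAL DOMAINS}\label{sec:ensemble}

Thm.~\ref{thm:lbpoly} applies to a learner that may not spend gains from one interval on another. Once that is allowed, the polynomial price disappears. We obtain \tower$^+$ by merging \tower{} with an ensemble of greedy learners, from short time scales to long ones.

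Start with the trajectory of \tower. For $j=0,\dots,\ell$, divide time into dyadic intervals of length $2^j$, truncating the last one at $T$. On each such interval $J=[s,e]$, and for $i=0,\dots,\ell$ in turn, merge the current trajectory $b$ with the expert
\[
a_{s-1}=b_{s-1},\qquad a_t=\Pi(a_{t-1}-g_t/\sigma_i)\quad(s\le t<e),\qquad a_e=b_e .
\]
Here $g_t\in\partial f_t(a_{t-1})$ has norm at most $G$, and $\sigma_i=2^iL/D$. The two accounts are the cumulative costs $c_t$, and the rate is $\eta=\min\{1,\sqrt{\ell/2^j}\}/(4LD)$. The merge is used only on $J$. Its output equals $b$ at times $s-1$ and $e$, so no cost outside $J$ changes.

\begin{theorem}\label{thm:partition}
Take any comparator and any partition $\mathcal P$ of $[1,T]$ into intervals. Let $\mathcal S\subseteq\mathcal P$ be any set of intervals on each of which the comparator is constant. For an absolute constant $C$, \tower$^+$ satisfies
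\[
\R_T\le400\sum_{I\in\mathcal S}W_I+CL\sum_{I\in\mathcal P\setminus\mathcal S}\sqrt{|I|\,D\,(D\ell+P_I)}+LD .
\]
In particular, $\R_T=\Oh(\sqrt{T(P_T+\log T)})$ for fixed $G$ and $D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:merge}, the output of a merge on $J$ costs at most
\begin{equation}\label{eq:two}
\min\{c_J(b),\ c_J(a)+B_e\}+\varepsilon .
\end{equation}
Let $V(J)$ be the cost on $J$ after all merges of its scale. We omit the terms $\varepsilon$, which contribute at most $LD$ in total by \eqref{eq:eps}. By the first branch of \eqref{eq:two}, $V(J)$ is at most the sum of $V$ over the children of $J$. Likewise, $V(\{t\})$ is at most the cost $c_t$ of \tower.

We claim that every untruncated $J$ also satisfies
\begin{equation}\label{eq:VJ}
V(J)\le\sum_{t\in J}f_t(u_t)+\Oh\big(L\sqrt{|J|D(D\ell+P_J)}\big).
\end{equation}
If $|J|<\ell$, this holds because each round contributes at most $2LD$ of regret. Otherwise, $B_e\le3\ell/\eta+4\eta L^2D^2|J|=13LD\sqrt{\ell|J|}$. The usual gradient descent inequality \citep{zinkevich03}, with $a_t^+=\Pi(a_{t-1}-g_t/\sigma_i)$, is
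\[
f_t(a_{t-1})-f_t(u_t)\le\frac{\sigma_i}{2}\big(\|a_{t-1}-u_t\|^2-\|a^+_t-u_t\|^2\big)+\frac{G^2}{2\sigma_i}.
\]
The differences of squares sum to at most $D^2+2DP_J$. Moreover, $c_t(a)\le f_t(a_{t-1})+2L\|a_t-a_{t-1}\|$, and every step but the last has length at most $G/\sigma_i$. Hence
\[
c_J(a)\le\sum_{t\in J}f_t(u_t)+\sigma_iD(D+P_J)+\frac{3L^2|J|}{\sigma_i}+2LD .
\]
Since $1\le|J|/(1+P_J/D)\le T$, some $\sigma_i$ is within a factor two of $\frac LD\sqrt{|J|/(1+P_J/D)}$. Use the second branch of \eqref{eq:two} for that merge, and the first branch for the later merges on $J$. This proves \eqref{eq:VJ}.

Now split each $I\in\mathcal S$ into singletons. Split every other $I\in\mathcal P$ into dyadic intervals, at most two of each length. By recursion from the root, the total cost is at most the sum of $V$ over this dyadic partition. Thm.~\ref{thm:main} bounds the sum over the singletons of each $I\in\mathcal S$. For the other intervals, use \eqref{eq:VJ} and $\sum_J\sqrt{|J|}=\Oh(\sqrt{|I|})$.
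\end{proof}

\noindent\textbf{Remarks.}
The bound holds for all partitions at once. The learner is thus charged the lazy rate on stationary stretches and the tracking rate elsewhere. Any learner with the lazy part of this guarantee has regret $\Oh(\ell^2)$ on the sequences of Thm.~\ref{thm:lblog}, and so suffers $\Omega(\sqrt{T\log T})$ already with $P_T\le1$. Together with the $\Omega(\sqrt{T(1+P_T)})$ bound of \citet{zhang18}, this shows that $\sqrt{T(P_T+\log T)}$ is the optimal order for path budgets between $1$ and $T$.

\section{RELATED WORK}

\paragraph{Smoothed online learning.}
\citet{zhang21} attain the minimax dynamic regret with switching cost. \citet{dm19} and \citet{zhang22} give square-root bounds on every interval, and \citet{jacobsen26} make such bounds depend on gradient norms and on time-varying movement coefficients. \citet{li26} obtain $\Oh(\log T)$ interval regret when every loss is strongly convex with a known modulus. In that special case our bound is weaker by one logarithm, but it does not need the modulus. None of these bounds gains from a margin of linear losses.

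\paragraph{Lazy methods on easy data.}
Our question, and the notions of staleness and stability, come from \citet{mi26}. Their later work \citep{mi26b} treats the number of switches. \citet{huang17} prove logarithmic static regret for Follow the Leader on curved sets under linear growth, and also treat polytopes; see further \citet{molinaro20}. They make this guarantee robust using the method of \citet{sani14}, which covers intervals starting in round one. \citet{wk14} asked for fast rates against shifting experts, and \citet{ls15} obtained them for piecewise stochastic losses. Our guarantee holds for individual sequences and all starting times.

\paragraph{Aggregation.}
Combining two learners with negligible regret to one of them goes back to \citet{evendar08}, \citet{kp11} and \citet{sani14}. Stacks of such combiners are used by \citet{kp11}, \citet{dm19} and \citet{zhang22}. One expert per starting time is the scheme of \citet{hs09}, and the dyadic construction of Sec.~\ref{sec:ensemble} is in the spirit of \citet{daniely15} and \citet{pasteris24}. Property \eqref{eq:lazy} is a suffix version of the nonnegative regret of regularized leaders \citep{gm16}. What we add is that this property survives merging and bounds the variance of the merge, as in \eqref{eq:key}.

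\paragraph{Interval versus dynamic regret.}
\citet{wang26} show that optimal interval regret does not imply optimal dynamic regret, although one algorithm can have both. For lazy rates the relation is different. They imply near-optimal dynamic regret for linear losses on the ball, and they exclude it in general.

\section{CONCLUSION}

One learner can have fully lazy rates on all intervals, up to a logarithmic factor. Its dynamic regret is near-optimal for linearized losses on the ball. In general the best compatible rate is $\widetilde\Theta(\sqrt T+T^{2/3}P_T^{1/3})$, and it improves to $\Theta(\sqrt{T(P_T+\log T)})$ when the lazy guarantee is amortized over a partition.

We do not know whether the second logarithm in \eqref{eq:margin} is necessary, or whether polylogarithmically many experts suffice. Also, the intervals in Thm.~\ref{thm:lbpoly} have small margins. It is open whether protecting only intervals of constant margin is compatible with near-optimal dynamic regret on every domain.

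\end{document}
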